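# On Cascade-Broadcast Source Coding with an Adaptive Side Information "Vending Machine"

Claude

*Autonomous unpublished manuscript*

*Abstract*—A decoder that operates a side information "vending machine" can adapt each action to the samples it has already acquired. In the three-node cascade-broadcast problem with common reconstruction, adaptation is known to be useless when the end node has no side information. This paper gives the end node side information that the actions do not affect, and lets the intermediate node act on the broadcast message and its own past samples. For finite alphabets, a single-letter rate-distortion-cost region is derived in three cases: the end node's side information is degraded, the intermediate node is lossless, or the intermediate node must also reproduce the end node's estimate. In these cases adaptation can strictly enlarge the region. Doubling the broadcast rate always compensates for the lack of adaptation, and no smaller factor does so in general. For degraded side information and no link between the decoders, the region is also found without common reconstruction.

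## I. INTRODUCTION

In the "vending machine" model of Permuter and Weissman [1], a decoder pays for an action $A$, which selects the channel $p(y|x,a)$ from the source $X$ to its side information $Y$. A good action generally depends on the source, so part of the encoder's rate goes to describing it.

Ahmadi, Simeone, Choudhuri and Mitra [2] placed such a machine at the intermediate node of a cascade-broadcast network. Node 1 sends a private message to Node 2 and a broadcast message to Nodes 2 and 3. Node 2 selects its actions from the broadcast message and then sends a message to Node 3. Extending [7], they found the rate-distortion-cost region under the Common Reconstruction (CR) constraint [6] when Node 3 has no side information. They closed with two questions: the effect of adaptive actions in their cascade model, and the effect of side information at Node 3 in their cascade-broadcast model.

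The extended version [3] treats the two features separately. With non-adaptive actions, it allows side information at Node 3 for lossless compression, and for degraded side information under CR [3, Props. 2, 3]. These results build on the two-decoder results of [5]. With adaptive actions, it shows that there is no gain in the cascade model, nor in the cascade-broadcast model when Node 3 has no side information [3, Props. 4, 5]. There is likewise no gain in the point-to-point problem [4]. The combination is set aside in [3], where both decoders apply a common action and so cannot adapt it to different observations. That obstacle is absent when the machine belongs to Node 2 alone, as in [2].

A small example shows that the combination behaves differently. Let $X=(S,T)$ consist of two uniform bits, and let Node 3 observe $S$. The machine returns $T$ if $A=S$ and noise otherwise. A non-adaptive code that takes the right actions must broadcast $S^n$, which Node 3 already has. An adaptive code can instead broadcast the $n+1$ bits

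$$S_1,\quad T_1\oplus S_2,\quad\dots,\quad T_{n-1}\oplus S_n,\quad T_n .$$

Node 2 uses $S_i$ to acquire $T_i$, which reveals $S_{i+1}$. Node 3 subtracts $S^n$ and obtains $T^n$. The same bits serve as control for one node and as data for the other.

### A. Contributions

We determine how far this effect goes for noisy machines and lossy reconstructions. Throughout, the actions do not affect the channel from the source to Node 3.

- Sec. II gives the adaptive and non-adaptive regions under CR in the three cases listed in the abstract. Two of these cases need no degradedness. The main new step is a lower bound on the part of the broadcast message that is redundant for Node 3, together with a code that meets it.
- Sec. III shows that, in those cases, adaptation is worth at most a doubling of the broadcast rate, and that the factor two is sharp. It also solves a face of the region for a noisy binary example.
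- Sec. IV removes the CR constraint when the side information is degraded and the decoders are not linked. This gives the adaptive counterpart of the Heegard-Berger result [5, Prop. 1].

Several tools come from earlier work. For problems without actions, Benammar and Zaidi [8] handle non-degraded side information through a reconstruction shared by both decoders, a common auxiliary layer and the Csiszár sum identity; see also [9]. Backward decoding is due to Willems and van der Meulen [10]. Chains that two receivers decode in opposite directions appear in universal polar coding [11].

## II. CASCADE-BROADCAST SOURCE CODING WITH ADAPTIVE ACTIONS AND COMMON RECONSTRUCTION

Sec. II-A sets up the problem, and Sec. II-B gives its solution.

### A. System Model

All alphabets are finite and logarithms are to base 2. The source $X^n$ is i.i.d. with pmf $p(x)$. Node 2 observes $Y$ and Node 3 observes $Z$ through a channel $p(y,z|x,a)$ satisfying

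$$\sum_y p(y,z|x,a)=p(z|x)\quad\text{for all }a. \tag{1}$$

The distortion measures $d_j(x,\hat x_j)$ take values in $[0,D_{\max}]$, and the cost $\Lambda(a)$ is finite and non-negative.

**Definition 1.** An $(n,R_1,R_2,R_b,D_1,D_2,\Gamma,\epsilon)$ code consists of maps

$$(M_1,M_b)=g_1(X^n),\qquad A_i=\ell_i(M_b,Y^{i-1}),\qquad M_2=g_2(M_1,M_b,Y^n),$$
$$\hat X_1^n=g_3(M_1,M_b,Y^n),\qquad \hat X_2^n=g_4(M_2,M_b,Z^n),$$

and encoder copies $\Psi_j=\psi_j(X^n)$, $j=1,2$. Each message $M_j$, $j\in\{1,2,b\}$, takes at most $2^{nR_j}$ values. The joint pmf is

$$p(x^n,y^n,z^n)=\prod_{i=1}^n p(x_i)\,p\big(y_i,z_i\,\big|\,x_i,\ell_i(m_b(x^n),y^{i-1})\big). \tag{2}$$

For $j=1,2$, we require

$$\frac1n\sum_i \mathrm E\,\Lambda(A_i)\le\Gamma+\epsilon,\qquad \frac1n\sum_i \mathrm E\,d_j(X_i,\hat X_{ji})\le D_j+\epsilon,$$

and the CR constraint

$$\Pr[\hat X_j^n\ne\Psi_j]\le\epsilon. \tag{3}$$

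The code is *non-adaptive* if each $\ell_i$ depends on $M_b$ only.

**Definition 2.** A rate triple is achievable if such codes exist for every $\epsilon>0$ and all large $n$. The closure of the set of achievable triples is $\mathcal R(D_1,D_2,\Gamma)$. For non-adaptive codes it is $\mathcal R_{\rm na}(D_1,D_2,\Gamma)$.

We work under any one of the following conditions.

- **(C1)** The side information is degraded: $p(y,z|x,a)=p(y|x,a)p(z|y,a)$.
- **(C2)** Node 2 is lossless: $d_1$ is the Hamming distortion and $D_1=0$.
- **(C3)** Definition 1 is supplemented by the requirement that some function of $(M_1,M_b,Y^n)$ equal $\Psi_2$ with probability at least $1-\epsilon$.

### B. Rate-Distortion-Cost Region

**Definition 3.** A *layered pmf* has the form $p(x)p(w|x)p(y,z|x,a)$, where $U$ is a function of $W$, $V$ is a function of $U$, and $A$ is a function of $V$. With $[t]^+=\max\{t,0\}$, its *redundancy* is

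$$\Delta=\big[I(V;Z)-I(V;Y|A)\big]^+ . \tag{4}$$

**Proposition 4.** *Assume (1) and one of (C1)–(C3). Then $\mathcal R(D_1,D_2,\Gamma)$ is the set of non-negative triples satisfying*

$$R_b\ge I(X;A)+I(X;V|A,Y), \tag{5a}$$
$$R_1+R_b\ge I(X;A)+I(X;W|A,Y), \tag{5b}$$
$$R_2+R_b\ge I(X;U|Z)+\Delta, \tag{5c}$$
$$R_1+R_2+R_b\ge I(X;U|Z)+I(X;W|U,Y)+\Delta \tag{5d}$$

*for some layered pmf and functions $f_1,f_2$ such that*

$$\mathrm E\,d_1(X,f_1(W))\le D_1,\qquad \mathrm E\,d_2(X,f_2(U))\le D_2,\qquad \mathrm E\,\Lambda(A)\le\Gamma .$$

*The region $\mathcal R_{\rm na}(D_1,D_2,\Gamma)$ is obtained by imposing $V=A$, in which case $\Delta=I(A;Z)$. It suffices to take*

$$|\mathcal V|\le|\mathcal A|(|\mathcal X|+7),\qquad|\mathcal U|\le|\mathcal V|(|\mathcal X|+5),\qquad|\mathcal W|\le|\mathcal U|(|\mathcal X|+2).$$

*Remark* 5. If $Z$ is constant, then $\Delta=0$ and $V=A$ is optimal. Taking $U=(A,\hat X_2)$ and $W=(U,\hat X_1)$ gives the region of [2, Prop. 8], with the test channel $p(\hat x_1,\hat x_2|x,a)$ used in [3, Props. 3, 5].

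*Remark* 6. Relative to $V=A$, the layer $V$ lowers (5c) and (5d) by

$$I(A;Z)-\Delta=\min\{I(A;Z),\ I(V;Y|A)-I(V;Z|A)\}$$

and raises (5a) by $I(X;V|A,Y)$. The second term of the minimum is the familiar secret-key rate obtained with public rate $I(X;V|A,Y)$ against an observer of $Z$ [12]. Informally, the description of future actions is masked by data that Node 2 can decode before Node 3 can.

Appendix A proves the converse and Appendix B proves achievability. The code works as follows. Node 1 splits the source into blocks and quantizes each into the layers $A,V,U,W$. It broadcasts a joint bin index of the current $V$ codeword and the *next* action codeword, at the rate in (5a). Node 2 decodes these indices forward in time, using each block of side information to learn its next actions. Node 3 decodes backward. It then already knows the next actions, so the whole bin index describes the current block. Since $V-X-Z$ and $V-(X,A)-Y$ are Markov chains,

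$$I(X;V|Z)+\Delta=\max\{I(X;A)+I(X;V|A,Y),\ I(X;V|Z)\}. \tag{6}$$

Thus $\Delta$ is the amount by which the rate of this index exceeds what Node 3 needs to recover $V$. The layers $U$ and $W$ are sent by binning and rate splitting, as in [2].

## III. THE GAIN FROM ADAPTIVE ACTIONS

We first bound the gain and then show by two examples that the bound cannot be improved in general.

### A. An Upper Bound

**Proposition 7.** *Assume (1) and one of (C1)–(C3). Let $(R_1,R_2,R_b)\in\mathcal R(D_1,D_2,\Gamma)$ and $g=\min\{R_b,I(X;Z)\}$. Then both $(R_1,R_2+g,R_b)$ and $(R_1,R_2,R_b+g)$ lie in $\mathcal R_{\rm na}(D_1,D_2,\Gamma)$. In particular, so does $(R_1,R_2,2R_b)$.*

*Proof:* Replace $V$ by $A$ and keep $U$ and $W$. This relaxes (5a), leaves (5b) unchanged, and raises $\Delta$ by at most $I(A;Z)$. The Markov chain $A-X-Z$ and (5a) give $I(A;Z)\le g$. ∎

Assumption (1) is needed. Let $X$ be a uniform bit wanted by both nodes, with $Y=X$ and $Z=A$. The actions $A_i=Y_{i-1}$ make all rates vanish. Without adaptation, $Z^n$ is a function of $M_b$, so $R_2+R_b\ge1$.

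### B. A Binary Example

Let $h$ be the binary entropy function and $a*b=a(1-b)+b(1-a)$. Let $X=(S,T)$ consist of independent uniform bits, and let $Z=S$. The action is binary and free. The machine outputs $Y=T\oplus N$, where $N$ is Bernoulli$(q)$ if $A=S$ and Bernoulli$(1/2)$ otherwise. Node 2 is lossless, so (C2) holds. Node 3 wants $T$ within Hamming distortion $D\in[0,1/2]$.

Put $\varphi(\alpha)=h(\alpha*q)-h(\alpha)$. For $0<q<1/2$, this function decreases strictly from $h(q)$ to $0$ on $[0,1/2]$, since $\varphi'(\alpha)=(1-2q)h'(\alpha*q)-h'(\alpha)<0$ in the interior.

**Proposition 8.** *Let $0<q<1/2$ and $\alpha\in[0,1/2]$, or let $q=\alpha=0$. Set*

$$R_b=1+\varphi(\alpha),\qquad R_1=h(q)-\varphi(\alpha),\qquad \gamma=\max\{\alpha,D\}.$$

*The least rates $R_2$ with and without adaptation are, respectively,*

$$R_2^{\rm ad}=h(\gamma)-h(D),\qquad R_2^{\rm na}=R_2^{\rm ad}+1-h(\gamma*q).$$

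*Proof:* Since $X=f_1(W)$, inequality (5b) gives

$$1+h(q)\ge 2-I(X;Y|A)\ge 1+h(q)+\Pr[A\ne S]\,(1-h(q)).$$

Hence $A=S$, and $N$ is Bernoulli$(q)$ and independent of $(X,W)$. It follows that $\Delta=H(Y|V)$. Using $H(T|U,Y)=H(T|U)+h(q)-H(Y|U)$, the inequalities (5a), (5c) and (5d) become

$$\varphi(\alpha)\ge H(Y|V)-H(T|V), \tag{7a}$$
$$R_2\ge H(Y|V)-H(T|U)-\varphi(\alpha), \tag{7b}$$
$$R_2\ge H(Y|V)-H(Y|U). \tag{7c}$$

Fano's inequality gives $H(T|U)\le h(D)$ and $H(Y|U)\le h(D*q)=h(D)+\varphi(D)$. Therefore (7b) and (7c) imply

$$R_2\ge H(Y|V)-h(D)-\varphi(\gamma). \tag{8}$$

Without adaptation, $V=S$ and $H(Y|V)=1$, so (8) reads $R_2\ge R_2^{\rm na}$.

With adaptation, write $H(Y|V)=h(\beta*q)$ with $\beta\in[0,1/2]$. Mrs. Gerber's lemma [14] states that $H(Y|V)\ge h\big(h^{-1}(H(T|V))*q\big)$, so $H(T|V)\le h(\beta)$. Then (7a) gives $\varphi(\alpha)\ge\varphi(\beta)$, and hence $\beta\ge\alpha$. (This is trivial if $q=\alpha=0$.) If $\alpha\ge D$, (8) now gives $R_2\ge h(\alpha)-h(D)$. If $\alpha<D$, the claimed bound is $R_2\ge0$.

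For achievability, take a Markov chain $\tilde T-\hat T-T$ of uniform bits, independent of $S$ and linked by binary symmetric channels, with $\Pr[\hat T\ne T]=D$ and $\Pr[\tilde T\ne T]=\gamma$. Set $A=S$, $U=(S,\tilde T,\hat T)$, $W=(U,X)$ and $f_2(U)=\hat T$. Both Fano bounds are tight, so (7b) and (7c) together are equivalent to (8). The choice $V=S$ satisfies (7a) and attains $R_2^{\rm na}$. The choice $V=(S,\tilde T)$ satisfies (7a) because $\varphi(\gamma)\le\varphi(\alpha)$, and it attains $R_2^{\rm ad}$. ∎

At $q=\alpha=D=0$ we have $g=1$, $R_2^{\rm ad}=0$ and $R_2^{\rm na}=1$. The first shift in Proposition 7 is therefore attained exactly.

At $q=0.05$, $\alpha=0.1$ and $D=0$, adaptation lowers $R_2$ from about $0.885$ to $0.469$. The cut-set bound for Node 3 is $R_2+R_b\ge1-h(D)$, which would allow $R_2=0$.

*Remark* 9. In [2], the actions are denied access to $M_1$ to simplify the analysis. That restriction is costly here even though $R_b\ge I(X;A)$. For $q>0$, $\alpha=1/2$ and $D=0$, Proposition 8 requires $R_2=1$ at $(R_1,R_b)=(h(q),1)$. If adaptive actions could use $M_1$, then $R_2=0$ would suffice: run the code of Sec. I on blocks, and send a Slepian-Wolf index of each block of $T$ on the private link.

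### C. The Factor Two Is Sharp

**Proposition 10.** *For every integer $L\ge4$ there is an instance satisfying (1), (C1) and (C2) in which, for $R_1=R_2=0$, the least broadcast rate is $1$ with adaptation and at least $2-h(2/L)$ without it.*

*Proof:* Let $X=(S,T_1,\dots,T_L)$ consist of independent uniform bits, and let $Z=S$. The action is binary and free. Let $Y=X$ if $A=S$, and $Y=(S,\mathrm e)$ otherwise, where $\mathrm e$ is an erasure. Node 2 wants $X$ and Node 3 wants $T_1$, both with zero Hamming distortion.

The choice $A=S$, $V=U=(S,T_1)$, $W=X$ makes every right-hand side in (5) equal to $1$. Every admissible choice has $I(X;U|Z)\ge H(T_1|S)=1$. So the adaptive optimum is $1$.

Now take $V=A$, suppose $R_b\le2$, and put $p=\Pr[A\ne S]$. Since $H(Y|A)\le1+(1-p)L$, inequalities (5b) and (5c) give

$$R_b\ge I(X;A)+H(X|A,Y)=L+1-H(Y|A)\ge pL, \tag{9a}$$
$$R_b\ge 1+I(A;S)\ge2-h(p). \tag{9b}$$

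The first yields $p\le2/L\le1/2$, and the second completes the proof. ∎

## IV. BROADCAST SOURCE CODING WITH ADAPTIVE ACTIONS AND NO COMMON RECONSTRUCTION

### A. System Model

We remove the message $M_2$ and the CR constraint (3) from Definition 1. What remains is a successive refinement problem with rates $(R_1,R_b)$. For $R_1=0$ it is the Heegard-Berger problem with an adaptive vending machine at Node 2.

### B. Rate-Distortion-Cost Region

**Proposition 11.** *Assume (1) and (C1). The rate-distortion-cost region of this model is the set of non-negative pairs satisfying*

$$R_b\ge\mu,\qquad R_1+R_b\ge\mu+I(X;W|V,Y),$$
$$\text{where }\ \mu=\max\{I(X;A)+I(X;V|A,Y),\ I(X;V|Z)\},$$

*for some layered pmf with $U=V$ and functions $f_1,f_2$ such that*

$$\mathrm E\,d_1(X,f_1(W,Y))\le D_1,\qquad\mathrm E\,d_2(X,f_2(V,Z))\le D_2,\qquad\mathrm E\,\Lambda(A)\le\Gamma.$$

*The cardinality bounds of Proposition 4 apply.*

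By (6), these inequalities are (5) with $U=V$ and $R_2=0$. The appendices prove both propositions together.

*Remark* 12. For $R_1=0$, [5, Prop. 1] shows that the non-adaptive optimum is the minimum, over the same pmfs and functions, of

$$I(X;A)+I(X;V|A,Z)+I(X;W|V,Y).$$

The first two terms sum to $I(X;V|Z)+I(A;Z)\le2\mu$, so adaptation again saves at most a factor two. Under (C1), $I(X;V|A,Z)\ge I(X;V|A,Y)$. Hence this expression also obeys both bounds in (9) for the instance of Proposition 10, and the factor is again sharp.

## V. CONCLUDING REMARKS

In the models solved here, the only rate that adaptation recovers is the overlap $I(A;Z)$ between the actions and the end node's side information. Proposition 4 gives the exact broadcast rate needed to recover any part of it. Two extensions are not resolved here: side information at Node 3 that depends on the adaptive actions, and the general lossy region when the actions may also use $M_1$.

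## APPENDIX A: CONVERSE PROOF OF PROPOSITIONS 4 AND 11

### A. Preliminaries

Fix a code. By (1), $p(y,z|x,a)=p(z|x)p(y|x,z,a)$. Insert this in (2) and sum out $y_n,y_{n-1},\dots$ in turn. This shows that $(X^n,Z^n)$ is i.i.d. and gives the first two Markov chains below. The third is read directly from (2).

$$(Y_i,Z_i)-(X_i,A_i)-(X^n,Y^{i-1},Z^{i-1},Z_{i+1}^n), \tag{10a}$$
$$Y^{i-1}-(M_b,X^{i-1},Z^{i-1})-(X^n,Z^n), \tag{10b}$$
$$(Y_{i+1}^n,Z_{i+1}^n)-(M_b,Y^i,X_{i+1}^n)-X^n. \tag{10c}$$

In (10a) the conditional pmf is $p(y,z|x,a)$. The future samples $Y_{i+1}^n$ cannot be included there, because they depend on $Y_i$ through the actions. Our auxiliary variables therefore contain the past of $Y$ and the future of $Z$.

**Lemma 13.** *Let $F$ be a function of $X^n$ that determines $M_b$, and let $F_i=(F,Y^{i-1},Z_{i+1}^n)$. Then*

$$H(X^n|F,Y^n)=\sum_iH(X_i|F_i,X_{i+1}^n,Y_i), \tag{11a}$$
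$$H(X^n|F,Z^n)\le\sum_iH(X_i|F_i,Z_i), \tag{11b}$$
$$H(Z^n|F)-H(Y^n|F)=\sum_i\big[H(Z_i|F_i)-H(Y_i|F_i)\big], \tag{11c}$$
$$H(X^n|F,Y^n)-H(X^n|F,Z^n)=\sum_i\big[H(X_i|F_i,Y_i)-H(X_i|F_i,Z_i)\big]. \tag{11d}$$

*Proof:* The left side of (11a) is $\sum_iH(X_i|F,Y^n,X_{i+1}^n)$. By (10c), we may remove $Y_{i+1}^n$ from the conditioning and then insert $Z_{i+1}^n$.

The left side of (11b) is $\sum_iH(X_i|F,Z^n,X^{i-1})$. By (10b), we may insert $Y^{i-1}$. Dropping $(X^{i-1},Z^{i-1})$ then gives the bound.

The $i$th summand in (11c) equals $H(Y^{i-1},Z_i^n|F)-H(Y^i,Z_{i+1}^n|F)$, so the sum telescopes. This is a form of the Csiszár sum identity.

The left side of (11d) equals

$$H(Z^n|F)-H(Y^n|F)+H(Y^n|X^n)-H(Z^n|X^n).$$

Since $F_i$ determines $A_i$, (10a) and (1) give $H(Y^n|X^n)=\sum_iH(Y_i|X_i,F_i)$ and $H(Z^n|X^n)=\sum_iH(Z_i|X_i,F_i)$. With (11c), the expression becomes $\sum_i[I(X_i;Z_i|F_i)-I(X_i;Y_i|F_i)]$, which is the right side of (11d). ∎

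### B. Auxiliary Variables

For Proposition 4, put $K_2=(M_b,\Psi_2)$ and $K_1=(K_2,\Psi_1)$. For Proposition 11, put $K_2=M_b$, $K_1=(M_b,M_1)$ and $R_2=0$. In both cases $K_1$ and $K_2$ are functions of $X^n$, and

$$H(K_1|M_b,Y^n)\le n(R_1+\delta),\qquad H(K_2|M_b,Z^n)\le n(R_2+\delta), \tag{12}$$

where $\delta\to0$ as $\epsilon\to0$ and $n\to\infty$.

For Proposition 11, (12) is immediate. For Proposition 4, the second bound follows from (3) and Fano's inequality. The first follows in the same way once we know that $H(\Psi_2|M_1,M_b,Y^n)/n$ vanishes. This holds in each case:

- Under (C3), it is Fano's inequality.
- Under (C1), Node 2 can draw $\tilde Z^n$ from $\prod_ip(z_i|y_i,a_i)$. Then $(X^n,M_2,M_b,\tilde Z^n)$ has the same law as $(X^n,M_2,M_b,Z^n)$. So $g_4(M_2,M_b,\tilde Z^n)$ equals $\Psi_2$ with probability at least $1-\epsilon$, and Fano's inequality applies.
- Under (C2), the symbolwise Fano inequality gives $H(X^n|M_1,M_b,Y^n)\le n(h(\epsilon)+\epsilon\log|\mathcal X|)$ for $\epsilon\le1/2$, and $\Psi_2$ is a function of $X^n$.

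Define

$$V_i=(M_b,Y^{i-1},Z_{i+1}^n),\qquad U_i=(K_2,V_i),\qquad W_i=(K_1,U_i,X_{i+1}^n).$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $(X,Y,Z,A)=(X_Q,Y_Q,Z_Q,A_Q)$, $V=(Q,V_Q)$, $U=(Q,U_Q)$ and $W=(Q,W_Q)$. By (10a), these variables have a layered pmf. Since $(M_b,Y^{i-1})$ determines $A_i$, and $H(Y^n|X^n)=nH(Y|X,A)$, we have

$$H(Y^n|M_b)\le nH(Y|A),\qquad I(X^n;Y^n|M_b)\le nI(X;Y|A). \tag{13}$$

### C. Rate Bounds

By (11a) with $F=M_b$, and by (13),

$$\begin{aligned}nR_b\ge H(M_b)&=I(X^n;M_b,Y^n)-I(X^n;Y^n|M_b)\\&\ge n\big[I(X;V,Y)-I(X;Y|A)\big]\\&=n\big[I(X;A)+I(X;V|A,Y)\big].\end{aligned}$$

Similarly, by (12) and (11a) with $F=K_1$,

$$\begin{aligned}n(R_1+R_b+\delta)&\ge H(M_b)+H(K_1|M_b,Y^n)\\&=I(X^n;K_1,Y^n)-I(X^n;Y^n|M_b)\\&\ge n\big[I(X;A)+I(X;W|A,Y)\big].\end{aligned}$$

These are (5a) and (5b), up to $\delta$.

Next we bound the redundancy of the broadcast message for Node 3. By (11c) with $F=M_b$, and by (13),

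$$\begin{aligned}I(M_b;Z^n)&=nH(Z)-H(Y^n|M_b)-n\big[H(Z|V)-H(Y|V)\big]\\&\ge n\big[I(V;Z)-I(V;Y|A)\big].\end{aligned}$$

Mutual information is non-negative, so

$$I(M_b;Z^n)\ge n\Delta. \tag{14}$$

Together with (12), this gives

$$\begin{aligned}n(R_2+R_b+\delta)&\ge H(M_b)+H(K_2|M_b,Z^n)\\&=I(M_b;Z^n)+H(K_2|Z^n)\\&\ge n\Delta+nH(X|Z)-H(X^n|K_2,Z^n).\end{aligned} \tag{15}$$

Applying (11b) with $F=K_2$ yields (5c).

Since $K_2$ determines $M_b$, (12) also gives

$$n(R_1+\delta)\ge H(K_1|K_2,Y^n)=H(X^n|K_2,Y^n)-H(X^n|K_1,Y^n).$$

Add this to (15), and apply (11d) with $F=K_2$ and (11a) with $F=K_1$. We obtain

$$R_1+R_2+R_b+2\delta\ge\Delta+H(X|Z)-H(X|U,Z)+H(X|U,Y)-H(X|W,Y),$$

which is (5d).

For a non-adaptive code, $A^n$ is a function of $M_b$. Since $Z^n$ is i.i.d., we may replace (14) by

$$I(M_b;Z^n)\ge\sum_iI(A_i;Z_i)\ge nI(A;Z).$$

Also, (5a) implies $R_b\ge I(X;A)$. Thus all four bounds hold with $V$ replaced by $A$ and with the same $U$ and $W$.

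### D. Distortions, Cost and Cardinalities

The cost constraint gives $\mathrm E\,\Lambda(A)\le\Gamma+\epsilon$.

For Proposition 4, take $f_1(W)=\Psi_{1Q}$ and $f_2(U)=\Psi_{2Q}$. By (3), their distortions are at most $D_j+\epsilon+\epsilon D_{\max}$.

For Proposition 11, $\hat X_{1i}$ is a function of $(W_i,Y_i,Y_{i+1}^n)$, and (10c) gives $Y_{i+1}^n-(W_i,Y_i)-X_i$. So the best estimate from $(W_i,Y_i)$ has no larger distortion. Likewise, $\hat X_{2i}$ is a function of $(V_i,Z_i,Z^{i-1})$. Under (C1), the conditional pmf of $Z^{i-1}$ given $(X^n,Y^n,Z_i^n)$ is $\prod_{j<i}p(z_j|y_j,a_j)$, which depends only on $V_i$. Hence $Z^{i-1}-(V_i,Z_i)-X_i$, and the best estimate from $(V_i,Z_i)$ is no worse. These estimates define $f_1(W,Y)$ and $f_2(V,Z)$.

To bound the alphabets, apply Carathéodory's theorem three times. Each time, keep the conditional laws given the variable being reweighted.

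1. For each $a$, reweight $p(v|a)$ so as to preserve $p(x|a)$ and the contributions to seven quantities: $H(X|V,Y)$, $H(Y|V)-H(Z|V)$, $H(X|U,Y)$, $H(X|U,Z)$, $H(X|W,Y)$ and the two distortions. This needs at most $|\mathcal X|+7$ values of $v$.
2. For each $v$, reweight $p(u|v)$ so as to preserve $p(x|v)$ and the last five quantities. This needs at most $|\mathcal X|+5$ values.
3. For each $u$, reweight $p(w|u)$ so as to preserve $p(x|u)$, $H(X|W,Y)$ and the first distortion. This needs at most $|\mathcal X|+2$ values.

Every term in (5) is unchanged, and so is a relation $V=A$ or $U=V$ if present. The pmfs now range over a compact set, and there are finitely many choices of the functions. Letting $\epsilon\to0$ and $n\to\infty$ along a convergent subsequence completes the proof. Compactness also shows that the stated regions are closed. ∎

## APPENDIX B: ACHIEVABILITY PROOF OF PROPOSITIONS 4 AND 11

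Fix a layered pmf, admissible functions $f_1,f_2$, and rates satisfying (5).

### A. Rate Splitting

Put

$$r=I(X;A)+I(X;V|A,Y),\qquad r_U=I(X;U|V,Y),\qquad r_W=I(X;W|U,Y),$$
$$c=I(X;U|Z)+\Delta-r,\qquad \rho=R_b-r .$$

By (6),

$$c\ge I(X;U|V,Z),\qquad r+c\ge I(X;U|Z). \tag{16}$$

The inequalities (5) read

$$\rho\ge0,\qquad R_1+\rho\ge r_U+r_W,\qquad R_2+\rho\ge c,\qquad R_1+R_2+\rho\ge c+r_W.$$

Let $s=\max\{\min(\rho,r_U),\,c-R_2\}\in[0,\rho]$ and $t=\rho-s$. Then

$$s+R_2\ge c,\qquad [r_U-s]^++[r_W-t]^+\le R_1. \tag{17}$$

To check the second inequality, suppose first that $s=\min(\rho,r_U)$. Its left side is then $[r_U+r_W-\rho]^+$. Otherwise $s=c-R_2>r_U$, and its left side is $[r_W+c-R_2-\rho]^+$. Both are at most $R_1$.

### B. Quantization

Fix $\eta>0$. Below, $\kappa\ge\eta$ denotes a quantity that tends to zero with $\eta$. It may be enlarged finitely many times.

Draw a superposition codebook of length $m$ with layer rates $I(X;A)$, $I(X;V|A)$, $I(X;U|V)$ and $I(X;W|U)$, each increased by $\eta/4$. Encode successively by joint typicality. By the covering lemma [13, Ch. 3], for large $m$ some codebook yields length-$m$ sequences $\mathbf A,\mathbf V,\mathbf U,\mathbf W$, all functions of $\mathbf X=X^m$, with these properties:

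- They are nested letter by letter as in Definition 3.
- For each $G\in\{A,V,U,W\}$, the sequence $\mathbf G$ takes at most $2^{m(I(X;G)+\eta)}$ values.
- The time-averaged pmf of $(X_i,W_i)$ is within $\eta$ of $p(x,w)$ in total variation.

Let $(\mathbf Y,\mathbf Z)$ be the channel outputs under the actions $\mathbf A$. For each layer $G$ and each $E\in\{Y,Z\}$,

$$\big|H(\mathbf X|\mathbf G,\mathbf E)-mH(X|G,E)\big|\le m\kappa. \tag{18}$$

The upper bound follows from subadditivity, concavity and continuity of conditional entropy. For the lower bound, write

$$H(\mathbf X|\mathbf G,\mathbf E)=mH(X)-H(\mathbf G)-H(\mathbf E|\mathbf G)+\sum_iH(E_i|X_i,A_i).$$

Here $H(\mathbf G)\le m(I(X;G)+\eta)$ and $H(\mathbf E|\mathbf G)\le m(H(E|G)+\kappa)$. The last sum is at least $m(H(E|X,A)-\kappa)$. Since $G-(X,A)-E$, this proves (18).

If the layer $G'$ determines $G$, taking differences in (18) gives $H(\mathbf G'|\mathbf G,\mathbf E)\le m(I(X;G'|G,E)+\kappa)$. Similarly, $H(\mathbf U|\mathbf Z)\le m(I(X;U|Z)+\kappa)$.

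A *block* consists of $k$ source symbols, quantized as $k/m$ independent copies of this construction. For block $j$, write its sequences as $A(j),V(j),U(j),W(j),Y(j),Z(j)$. The action block lies in a set $\mathcal C$ of size at most $2^{k(I(X;A)+\kappa)}$.

For each row of the table below, list all blocks whose conditional probability is at least $2^{-k(e+\kappa)}$. The list has at most $2^{k(e+\kappa)}$ entries. By the entropy bounds and the law of large numbers, after a final enlargement of $\kappa$, it contains the true block with probability tending to one as $k\to\infty$.

| List | Candidates for | Given | Exponent $e$ |
|---|---|---|---|
| $\mathcal L_1$ | $V(j)$ | $A(j),Y(j)$ | $I(X;V\mid A,Y)$ |
| $\mathcal L_2$ | $U(j)$ | $V(j),Y(j)$ | $r_U$ |
| $\mathcal L_3$ | $W(j)$ | $U(j),Y(j)$ | $r_W$ |
| $\mathcal L_4$ | $U(j)$ | $Z(j)$ | $I(X;U\mid Z)$ |
| $\mathcal L_5$ | $U(j)$ | $V(j),Z(j)$ | $I(X;U\mid V,Z)$ |

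If $V=A$, take $\mathcal L_1=\{A(j)\}$.

### C. Encoding and Decoding

Use $B$ blocks, and let $A(B+1)$ be a fixed element of $\mathcal C$. Node 1 broadcasts the index of $A(1)$. For each block $j$, the following bin indices are sent. All bin assignments are independent and uniform, and each listed rate is increased by $3\kappa$.

| Index | Binned object | Rate | Message |
|---|---|---|---|
| $J_1$ | $(V(j),A(j+1))$ | $r$ | $M_b$ |
| $J_2$ | $U(j)$ | $s$ | $M_b$ |
| $J_3$ | $W(j)$ | $t$ | $M_b$ |
| $J_4$ | $U(j)$ | $[r_U-s]^+$ | $M_1$ |
| $J_5$ | $W(j)$ | $[r_W-t]^+$ | $M_1$ |
| $J_6$ | $U(j)$ | $R_2$ | $M_2$ |

For Proposition 11, $R_2=0$ and $J_6$ is omitted. Each decoder below seeks a unique match and uses a fixed default if there is no unique match.

*Actions.* For $j=1,\dots,B$, Node 2 applies $A(j)$ and observes $Y(j)$. It finds the pair $(V(j),A(j+1))$ in $\mathcal L_1\times\mathcal C$ that matches $J_1$. There are at most $2^{k(r+2\kappa)}$ candidates, so a false match has probability at most $2^{-k\kappa}$. This step uses only $M_b$ and past samples of $Y$. If $V=A$, it uses only $M_b$, and the code is non-adaptive.

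*Node 2.* After the last block, it recovers each $U(j)$ from $\mathcal L_2$ and $(J_2,J_4)$, and each $W(j)$ from $\mathcal L_3$ and $(J_3,J_5)$. In each case a false match has probability at most $2^{-k\kappa}$. It then computes and sends $J_6$.

*Node 3.* It proceeds in the order $j=B,\dots,1$, and knows $A(j+1)$ at step $j$. Let $v(u)$ be the $V$ layer of a candidate $u$. Node 3 seeks $u\in\mathcal L_4(Z(j))$ such that $u\in\mathcal L_5(v(u),Z(j))$, the pair $(v(u),A(j+1))$ matches $J_1$, and $u$ matches $J_2$ and $J_6$. False candidates are of two kinds.

- If $v(u)\ne V(j)$, there are at most $2^{k(I(X;U|Z)+\kappa)}$ candidates. Each matches with probability at most $2^{-k(r+s+R_2+3\kappa)}$.
- If $v(u)=V(j)$, there are at most $2^{k(I(X;U|V,Z)+\kappa)}$ candidates. Each matches with probability at most $2^{-k(s+R_2+3\kappa)}$.

By (16) and (17), both union bounds vanish. The decoded $U(j)$ determines $A(j)$, as needed for the next step.

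These probabilities refer to an ideal system, in which the machine always receives the encoder's actions and every decoding step receives correct inputs. There the source and side information are independent of the bins. Couple the actual system to the ideal one so that their channel outputs agree for as long as their actions do. If no list failure or false match occurs in the ideal system, induction over the decoding steps shows that the two systems coincide. Hence, for fixed $m$ and $B$, the total error probability $P_e$ tends to zero as $k\to\infty$, for some deterministic choice of bins.

Each node applies $f_1$ or $f_2$ symbol by symbol. The distortions and cost exceed their targets by $O(\eta+P_e)$. In Proposition 4, the encoder knows $W(j)$ and $U(j)$, so (3) holds. Node 2 knows $U(j)$, so the requirement in (C3) holds too.

By (17), each rate exceeds its target by $O(\kappa+1/B)$, including the index of $A(1)$. A general length $n$ leaves fewer than $Bm$ symbols, which receive fixed actions and reconstructions. Taking $\eta$ small and $B$ large completes the proof. ∎

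## REFERENCES

[1] H. Permuter and T. Weissman, "Source coding with a side information 'vending machine'," *IEEE Trans. Inf. Theory*, 2011; arXiv:0904.2311.

[2] B. Ahmadi, O. Simeone, C. Choudhuri and U. Mitra, "On cascade source coding with a side information 'vending machine'," arXiv:1204.1548.

[3] B. Ahmadi, C. Choudhuri, O. Simeone and U. Mitra, "Cascade source coding with a side information 'vending machine'," arXiv:1207.2793.

[4] C. Choudhuri and U. Mitra, "How useful is adaptive action?" in *Proc. IEEE GLOBECOM*, 2012.

[5] Y.-K. Chia, H. Asnani and T. Weissman, "Multi-terminal source coding with action dependent side information," arXiv:1110.6916.

[6] Y. Steinberg, "Coding and common reconstruction," *IEEE Trans. Inf. Theory*, 2009.

[7] B. Ahmadi, R. Tandon, O. Simeone and H. V. Poor, "Heegard-Berger and cascade source coding problems with common reconstruction constraints," arXiv:1112.1762.

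[8] M. Benammar and A. Zaidi, "Rate-distortion function for a Heegard-Berger problem with two sources and degraded reconstruction sets," arXiv:1508.06434.

[9] R. Timo, T. J. Oechtering and M. Wigger, "Source coding problems with conditionally less noisy side information," arXiv:1212.2396.

[10] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, 1985.

[11] S. H. Hassani and R. Urbanke, "Universal polar codes," in *Proc. IEEE ISIT*, 2014.

[12] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Trans. Inf. Theory*, 2000.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[14] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.
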